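# Sharp Thresholds for Robust Generalization under Data-Dependent Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is the standard defense against poisoning attacks that imperceptibly perturb every training input. Its guarantees treat the attack as a fixed shift of the distribution, although the attacks in use are computed from the training set. We determine when robust generalization survives this dependence. Let $\epsilon$ be the test-time budget and $\epsilon'$ the poisoning budget, and suppose that the target is robust at radius $R$. Against a fixed shift, $R=\epsilon+2\epsilon'$ is enough. Against data-dependent attacks, dimension-free learning of classes of VC dimension $v$ has threshold $R=2\epsilon+\Theta(v)\epsilon'$ in $\ell_\infty$ and $R=\Theta(\epsilon+\sqrt v\,\epsilon')$ in $\ell_2$. Above these thresholds we recover the unpoisoned rates up to logarithms. Below them, for every sample size, there are instances on which every learner has robust error at least $0.49$. For convex Lipschitz losses and $\ell_\infty$ attacks, the minimax excess risk is of order $n^{-1/2}+\sqrt{\epsilon'/(R-\epsilon)}$. It is attained by averaging models that are adversarially trained with different budgets.

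## 1 Introduction

A classifier that will face adversarial examples has to be robust on inputs that it has never seen. Adversarial training (Madry et al. 2018) enforces robustness on the training set, and a generalization argument must carry it over to the population. For i.i.d. data such arguments are available. Algorithmic stability covers convex losses, and every VC class is now known to be robustly learnable at the classical rates (Montasser 2026; Hanneke and Shaeiri 2026).

The training set can be attacked too. Availability and stability attacks perturb all training inputs slightly, keep the labels, and aim to spoil the accuracy or the robustness of the trained model (Huang et al. 2021; Fowl et al. 2021; Fu et al. 2022; Tao et al. 2022). Understanding robust generalization under these attacks was the goal of Wang, Liu, and Gao (2024). They model an attack as a fixed map $\mathcal P$ and apply on-average stability to the shifted distribution $\mathcal P_\#\mathcal D$. In that model, enlarging the training budget is a complete defense (Tao et al. 2021, 2022).

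However, four of the five attacks in their experiments are built from a network trained on the data being poisoned. The poisoned examples are then dependent, and changing one clean example can change all of them. Neither the stability bounds nor the VC theorems above cover this situation.

We study attacks that may depend on the whole training set, and we prove upper and lower bounds that match up to constants. The *margin* $R$ is the radius at which the benchmark model is required to be robust.

- **Convex losses.** Put $k=\lfloor (R-\epsilon)/(2\epsilon')\rfloor$. In $\ell_\infty$, the minimax excess risk is of order $1/\sqrt{\min\{n,k\}}$. Poisoning therefore caps the useful sample size at $k$.
- **VC classes in $\ell_\infty$.** The margin needed for dimension-free learning is $2\epsilon+\Theta(v)\epsilon'$. If $v$ denotes the exponent of the growth function, it is $2\epsilon+(2v+O(1))\epsilon'$, so both leading constants are exact.
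- **VC classes in $\ell_2$.** The margin needed is $\Theta(\epsilon+\sqrt v\,\epsilon')$.

Thus an arbitrarily small poisoning budget doubles the margin needed in $\ell_\infty$. Moreover, the capacity of the class enters the margin, where additional data cannot compensate for it.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the theorems and outlines the arguments. Appendix A contains the complete proofs.

## 2 Related Works

**Robust Generalization.** Montasser, Hanneke, and Srebro (2019) proved that VC classes are robustly learnable, using boosting and sample compression. Montasser (2026) obtained sample complexity linear in the VC dimension, and Hanneke and Shaeiri (2026) obtained the optimal rates. Benchmarks at an enlarged radius appear in tolerant learning (Ashtiani, Pathak, and Urner 2023; Bhattacharjee et al. 2023). The radius $2\epsilon$ appears in transductive robust learning (Montasser, Hanneke, and Srebro 2022a). All these works assume unpoisoned training data. Our classifiers adapt the one-inclusion method of Haussler, Littlestone, and Warmuth (1994) and its global version (Montasser, Hanneke, and Srebro 2022b).

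**Algorithmic Stability.** The stability of regularized minimization is due to Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). Hardt, Recht, and Singer (2016) and Kuzborskij and Lampert (2018) treated SGD. Xing, Song, and Cheng (2021), Xiao et al. (2022), and Wang, Liu, and Gao (2024) treated adversarial training. Our convex upper bound uses the fact that the optimal robust training loss changes slowly at most radii, an idea used by Bhattacharjee et al. (2023). Our convex lower bound borrows the random-subset losses of Shalev-Shwartz et al. (2010) and Feldman (2016).

**Data Poisoning.** Much of the theory concerns attackers who insert or replace examples (Blum et al. 2021; Hanneke et al. 2022; Blanc 2026; Larsen, Pabbaraju, and Shetty 2026). Wang, Mianjy, and Arora (2021) study SGD under small perturbations of the training data. Closest to our question, Blanc and Valiant (2025) show that subsampling reduces data-dependent attacks to fixed ones. Their overhead is polynomial in the sample size and in the logarithm of the number of allowed perturbations, so it grows with the input dimension. Lechner, Bie, and Kamath (2025) separate the two kinds of attack for distribution learning under insertions. We know of no earlier result that ties the necessary margin to the capacity of the class.

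## 3 Preliminaries

### 3.1 Robust Risk

Inputs lie in a metric space $(\mathcal X,\rho)$. For an example $z=(x,y)$, let $\mathcal B_r(z)=\{(x',y):\rho(x,x')\le r\}$. For a sample $S=(z_1,\dots,z_n)$, let $\mathcal B_r(S)=\prod_i\mathcal B_r(z_i)$. Given a bounded non-negative loss $l$, a model class $\Theta$ and a distribution $\mathcal D$, put

$$h_r(\theta,z)=\sup_{z'\in\mathcal B_r(z)}l(\theta,z'),\qquad \mathcal R_r(\theta)=\mathbb E_{z\sim\mathcal D}\,h_r(\theta,z),\qquad \mathrm{OPT}_r=\inf_{\theta\in\Theta}\mathcal R_r(\theta).$$

In binary classification, the model class is a set $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ and $l$ is the 0–1 loss. The learner may output any classifier. The growth function $\Pi_{\mathcal F}(t)$ is the largest number of labelings that $\mathcal F$ induces on $t$ points. By the Sauer–Shelah lemma, VC dimension at most $v$ implies $\Pi_{\mathcal F}(t)\le(et/v)^v$ for $t\ge v\ge1$.

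Throughout, $\epsilon,\epsilon',R\in(0,1/2)$. Upper bounds are stated for countable $\mathcal X$, only to avoid questions of measurability. Lower bounds are proved on $[0,1]^d$ and remain valid on any subset containing the finitely many points used. The letter $C$ denotes absolute constants.

### 3.2 Poisoning Attacks

The attacker sees $S\sim\mathcal D^n$ and gives the learner some $S'\in\mathcal B_{\epsilon'}(S)$. The *poisoned risk* and the *targeted risk* of a learner $\mathcal A$ are

$$\mathcal E(\mathcal A)=\mathbb E_S\sup_{S'\in\mathcal B_{\epsilon'}(S)}\mathcal R_\epsilon(\mathcal A(S')),\qquad \mathcal E^{\rm tar}(\mathcal A)=\mathbb E_{S,z}\sup_{S'\in\mathcal B_{\epsilon'}(S)}h_\epsilon(\mathcal A(S'),z).$$

In the second quantity the attacker also knows the test example, so $\mathcal E\le\mathcal E^{\rm tar}$. Our learners are deterministic. Our lower bounds also cover randomized learners whose coins are hidden from the attacker.

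For $z'\in\mathcal B_{\epsilon'}(z)$ and $r\ge\epsilon'$, the triangle inequality gives

$$h_{r-\epsilon'}(\theta,z)\le h_r(\theta,z')\le h_{r+\epsilon'}(\theta,z).\tag{1}$$

Suppose that the attack is a map fixed before $S$ is drawn. Then $S'$ is i.i.d. By (1), any robust learner run at budget $\epsilon+\epsilon'$ competes with $\mathrm{OPT}_{\epsilon+2\epsilon'}$ at its usual rate. This is the defense of Tao et al. (2022), and it is our baseline.

## 4 Theoretical Results

### 4.1 Convex Adversarial Losses

Let $\Theta$ be the Euclidean ball of radius $B$ about the origin, and let $l$ be convex and $L$-Lipschitz in $\theta$. We assume no smoothness in $\theta$ and no regularity in $z$. Adversarial training with budget $r$ and weight decay $\lambda$ computes

$$\theta_{S,r}=\arg\min_{\theta\in\Theta}F_{S,r}(\theta),\qquad F_{S,r}(\theta)=\frac1n\sum_{i=1}^nh_r(\theta,z_i)+\frac\lambda2\|\theta\|^2.$$

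**Theorem 1.** *Let $k=\lfloor(R-\epsilon)/(2\epsilon')\rfloor\ge1$ and $\lambda=\frac{2L}B\sqrt{\frac1n+\frac1k}$. In every metric space and for every $\mathcal D$, the learner*

$$\mathcal A(S')=\sum_{j=1}^k\frac{2j-1}{k^2}\,\theta_{S',\,\epsilon+(2j-1)\epsilon'}$$

*satisfies*

$$\mathcal E^{\rm tar}(\mathcal A)\le\mathrm{OPT}_R+2LB\sqrt{\frac1n+\frac1k}.$$

**Proof sketch.** By (1), each poisoned objective lies between two consecutive clean objectives. Strong convexity bounds the distance between the poisoned and clean minimizers in terms of the increase of the clean optimal value. These increases telescope over the $k$ budgets, so the attacker cannot move many of the models far.

The term $1/k$ does not vanish as $n$ grows. No algorithm can remove it.

**Theorem 2.** *Let $k$ be as in Theorem 1. For every $n$ there are a dimension $d$, a convex $L$-Lipschitz loss with inputs in $([0,1]^d,\ell_\infty)$, and finitely many distributions with $\mathrm{OPT}_R=0$, such that every learner has, on one of them,*

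$$\mathcal E(\mathcal A)\ge\frac{LB}{9\sqrt{k+1}}.$$

**Proof sketch.** The distributions are indexed by a long bit string, and each example constrains a random half of the bits. The attacker finds a bit that no training example constrains and erases it from every input. Half of the test examples need that bit.

**Comparison.** The classical lower bound $\Omega(LB/\sqrt n)$ holds without any attack. The dimension-free minimax excess risk in $\ell_\infty$ is therefore:

- $\Theta(LB/\sqrt n)$ against a fixed map;
- $\Theta(LB/\sqrt{\min\{n,k\}})$ against data-dependent attacks, targeted or not.

Take $R=\epsilon+2\epsilon'$ in Theorem 2. By (1), the poisoned training loss at budget $\epsilon+\epsilon'$ can be made zero, while the population loss at that budget on any $\mathcal P_\#\mathcal D$ is at least $\mathcal R_\epsilon$. Thus, once $\mathcal P$ depends on the sample, the poisoned generalization gap of Wang, Liu, and Gao (2024) can be $\Omega(LB)$ for every algorithm that fits the data.

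### 4.2 Non-Convex Adversarial Losses

We turn to the 0–1 loss over an arbitrary class. Here a fixed margin is enough for the error to vanish, provided that it is large compared with the growth of the class.

**Theorem 3.** *Let $k\ge1$ be an integer with $R\ge2\epsilon+2k\epsilon'$. For every class $\mathcal F$ on every metric space there is a learner such that, whenever $\mathrm{OPT}_R=0$,*

$$\mathcal E^{\rm tar}(\mathcal A)\le\frac{2k\,\Pi_{\mathcal F}(n+1)^{1/k}}{n+1}.$$

**Proof sketch.** Call two clean data sets rivals if the attacker can make them look alike although they disagree on the held-out label. Passing to a rival flips one label and moves every input a little. After $k$ such moves, the inputs are still within $R$ of where they started. Chains of rivals therefore produce distinct labelings of the original inputs, and the growth function limits their number. Consequently, repeatedly deleting the data sets that have rivals at few positions exhausts all data sets in $k$ rounds. The learner follows the explanation of its input that is deleted last.

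For VC dimension $v$, the choice $k=v+1$ gives vanishing error. Enlarging the second term of the margin by a constant factor gives nearly optimal rates, also with label noise. In Euclidean space, $\sqrt v$ replaces $v$.

**Theorem 4.** *Let $\mathcal F$ have VC dimension at most $v$, where $v\ge1$. Assume one of the following:*

1. *$\mathcal X$ is any metric space and $R\ge2\epsilon+11v\epsilon'$;*
2. *$\mathcal X$ is a subset of a Hilbert space and $R\ge2\epsilon+1203\sqrt v\,\epsilon'$.*

*Then there is a learner such that, for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,*

$$\sup_{S'\in\mathcal B_{\epsilon'}(S)}\mathcal R_\epsilon(\mathcal A(S'))\le\mathrm{OPT}_R+C\left(\sqrt{\kappa\,\mathrm{OPT}_R}+\kappa\right),\qquad\kappa=\frac{v\ln^2(2n)+\ln(1/\delta)}n.$$

**Proof sketch.** We first obtain targeted risk $1/4$ from $O(v)$ examples. In the Euclidean case, if this were impossible, linear programming duality would give a reversible random walk on rivals that flips labels frequently. Such a walk typically moves an input by only $2\epsilon+O(\sqrt v\,\epsilon')$ in $O(v)$ steps, which contradicts the Sauer–Shelah lemma. We then boost. The poisoned examples can encode the whole sample, so ordinary compression bounds do not apply to them. We instead compress a set of certified test points that is determined by a few clean examples.

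### 4.3 Unlearnable Examples

We now show that these margins are necessary. For targeted attacks, a short construction works in dimension linear in $n$.

**Proposition 5.** *Let $k\ge1$ be an integer, $\epsilon'\le\epsilon$ and $R\le\sqrt k\,\epsilon'$. For every $n$ there is a class on $([0,1]^{200n},\ell_2)$, of VC dimension $O(k\log(2k))$, such that every learner has $\mathcal E^{\rm tar}(\mathcal A)\ge0.49$ on some distribution with $\mathrm{OPT}_R=0$.*

The main lower bound removes the logarithm and covers all budgets. Its attacker knows neither the test example nor the learner.

**Theorem 6.** *Let $k\ge1$ be an integer. Assume that $p=\infty$ and $R<2\epsilon+2k\epsilon'$, or that $p=2$ and $R<\sqrt{k/2}\,\epsilon'$. For every $n$ there are a dimension $d$, a class $\mathcal F$ on $([0,1]^d,\ell_p)$, and finitely many distributions with $\mathrm{OPT}_R=0$, such that:*

1. *$\mathcal F$ has VC dimension at most $Ck$;*
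2. *$\Pi_{\mathcal F}(t)\le Kt^{k+4}$ for all $t\ge1$, where $K$ depends only on $k,\epsilon,\epsilon',R$;*
3. *every learner has $\mathcal E(\mathcal A)\ge0.49$ on one of the distributions.*

**Proof sketch.** We place the distributions at vertices of a finite graph without short cycles. The attacker moves the sample to a common neighbor of many distributions. These agree on the sampled labels and conflict in pairs on all other labels, so no classifier is robust for most of them. Locally the graph is a tree, and at most $k$ different labels can change along a path that the margin constrains. This allows the targets to be extended to the whole cube with small capacity.

Say that a margin $R$ *suffices* for a family of classes if each class has a learner whose poisoned risk tends to zero, uniformly over the family, over $d$, and over all distributions with $\mathrm{OPT}_R=0$.

**Corollary 7.** *There are absolute constants $c,C>0$ such that the following holds for all integers $v\ge C$.*

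| Norm | Classes | $R$ suffices if | $R$ does not suffice if |
|---|---|---|---|
| $\ell_\infty$ | VC dimension $\le v$ | $R\ge2\epsilon+2(v+1)\epsilon'$ | $R\le2\epsilon+cv\epsilon'$ |
| $\ell_\infty$ | $\Pi_{\mathcal F}(t)\le Kt^v$ | $R\ge2\epsilon+2(v+1)\epsilon'$, for every $K$ | $R<2\epsilon+2(v-4)\epsilon'$, for some $K$ |
| $\ell_2$ | VC dimension $\le v$ | $R\ge2\epsilon+C\sqrt v\,\epsilon'$ | $R<\max\{\epsilon,\,c\sqrt v\,\epsilon'\}$ |

This follows from Theorems 3, 4 and 6. For the case $R<\epsilon$, take two oppositely labeled points at distance $2\epsilon$.

**Comparison.** If any one ingredient of the threat is removed, the margin no longer depends on $v$.

- Without poisoning, $R=\epsilon$ suffices (Montasser, Hanneke, and Srebro 2019).
- With a fixed poisoning map, $R=\epsilon+2\epsilon'$ suffices (Section 3.2).
- Without test-time perturbations, $R=2\epsilon'$ suffices. Indeed, a member of $\mathcal F$ that fits $S'$ at budget $\epsilon'$ also fits $S$, and the classical VC bound applies.

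By the last item, when $R\ge2\epsilon'$ the attack of Theorem 6 destroys robustness while ordinary accuracy remains attainable. With $k=1$ and $p=\infty$, it does so for a class of bounded VC dimension, a target robust at radius $2\epsilon$, and an arbitrarily small $\epsilon'$.

## 5 Conclusion

Treating a poisoning attack as a distribution shift understates its power. When the attack depends on the sample, the margin needed for robust generalization grows with the VC dimension, linearly in $\ell_\infty$ and as a square root in $\ell_2$. For convex losses the margin limits the useful sample size, and averaging adversarially trained models over a range of budgets is minimax optimal in $\ell_\infty$.

**Limitations and future works.** The thresholds concern worst-case classes and losses, and guarantees that are independent of the input dimension. The constructions for Theorems 2 and 6 use dimension at least exponential in $n$. We obtain linear dimension only for targeted attacks, and the best dependence on $d$ below the threshold remains open. The learners of Theorems 3 and 4 are not computationally efficient.

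## Appendix A Proofs

For bit strings, $\oplus$ is addition modulo two, $|\cdot|$ is the Hamming weight, and $e_i$ is the $i$-th unit vector.

### A.1 Proof of Theorem 1

Put $r_j=\epsilon+2j\epsilon'$ and $w_j=(2j-1)/k^2$, so that $w_1+\dots+w_j=j^2/k^2$. For the clean sample $S$, define

$$\theta_j=\theta_{S,r_j},\qquad V_j=F_{S,r_j}(\theta_j),\qquad\Delta_j=V_j-V_{j-1}\ge0.$$

Let $S'\in\mathcal B_{\epsilon'}(S)$ and $\theta_j'=\theta_{S',r_j-\epsilon'}$. By (1), $F_{S,r_{j-1}}\le F_{S',r_j-\epsilon'}\le F_{S,r_j}$. Strong convexity then gives

$$V_{j-1}+\frac\lambda2\|\theta_j'-\theta_{j-1}\|^2\le F_{S,r_{j-1}}(\theta_j')\le F_{S',r_j-\epsilon'}(\theta'_j)\le V_j.$$

Each $h_r$ is convex and $L$-Lipschitz in $\theta$, and $h_r$ is nondecreasing in $r$. Hence

$$\sup_{S'}h_\epsilon(\mathcal A(S'),z)\le\sum_{j=1}^kw_j\left(h_{r_{j-1}}(\theta_{j-1},z)+L\sqrt{2\Delta_j/\lambda}\right).\tag{2}$$

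The right side involves only clean data. Let $\tilde\theta_j$ be the minimizer after one example of $S$ is replaced. Adding the two strong convexity inequalities gives $\lambda\|\theta_j-\tilde\theta_j\|^2\le2L\|\theta_j-\tilde\theta_j\|/n$. Exchanging a training example with the test example therefore yields

$$\mathbb E\,h_{r_j}(\theta_j,z)\le\mathbb EV_j+\frac{2L^2}{\lambda n}.\tag{3}$$

Since $V_{j-1}=V_k-\sum_{i\ge j}\Delta_i$, we have

$$\sum_jw_j\left(V_{j-1}+L\sqrt{2\Delta_j/\lambda}\right)=V_k+\sum_j\left(w_jL\sqrt{2\Delta_j/\lambda}-\frac{j^2}{k^2}\Delta_j\right).$$

Maximizing over $\Delta_j\ge0$ bounds the $j$-th term of the last sum by $w_j^2k^2L^2/(2\lambda j^2)\le2L^2/(\lambda k^2)$. Also $\mathbb EV_k\le\mathrm{OPT}_R+\lambda B^2/2$, because $r_k\le R$. Together with (2) and (3), this gives

$$\mathcal E^{\rm tar}(\mathcal A)\le\mathrm{OPT}_R+\frac{\lambda B^2}2+\frac{2L^2}\lambda\left(\frac1n+\frac1k\right).$$

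Substituting the value of $\lambda$ completes the proof. ∎

### A.2 Proof of Theorem 2

We use the classical Fréchet embedding.

**Lemma 8.** *The vertices of a finite graph with positive edge lengths can be placed in some cube $[0,1]^d$ so that their $\ell_\infty$ distance is the minimum of $1$ and their path distance.*

*Proof.* The truncated path distance $\rho_1$ is a metric. Send $u$ to the vector $(\rho_1(u,w))_w$, where $w$ ranges over all vertices. ∎

By scaling, assume $L=B=1$. Labels play no role in this construction.

**Inputs.** Let $m=2^{n+1}$. Build a graph with a vertex $x(U,g)$ for each $U\subseteq[m]$ and $g\in\{0,1\}^m$. For $i\notin U$, join $x(U,g)$ and $x(U,g\oplus e_i)$ through one new midpoint, using two edges of length $\epsilon'$. Attach a leaf $a(U,g)$ to $x(U,g)$ by an edge of length $\epsilon$. Embed the graph by Lemma 8. Let $\mathcal D_g$ be the law of $x(U,g)$ for a uniformly random $U$.

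**Loss.** Put $q=k/(k+1)$ and define the unit vectors

$$\theta_g=\bigotimes_{i=1}^m\left(\sqrt{\tfrac{1+q}2},\ (-1)^{g_i}\sqrt{\tfrac{1-q}2}\right),\qquad u_{g,i}=\frac{\theta_g-\theta_{g\oplus e_i}}{\sqrt{2(1-q)}}.$$

Then $\langle\theta_g,\theta_{g'}\rangle=q^{|g\oplus g'|}$ and $u_{g\oplus e_i,i}=-u_{g,i}$. Let $\gamma=1/(e\sqrt{2(k+1)})$. The loss is zero at every input other than a leaf, and

$$l(\theta,a(U,g))=\max\Big\{0,\ \max_{i\in U}\big(\gamma-\langle u_{g,i},\theta\rangle\big)\Big\}.$$

It is convex and $1$-Lipschitz.

If the leaf $a(U',g')$ is within $R$ of $x(U,g)$, then $U'=U$, the strings $g$ and $g'$ agree on $U$, and $|g\oplus g'|\le k$. For $i\in U$ we then have

$$\langle u_{g',i},\theta_g\rangle=q^{|g\oplus g'|}\sqrt{(1-q)/2}\ge\gamma,$$

since $q^k\ge1/e$. Thus $\mathcal R_R(\theta_g)=0$ under $\mathcal D_g$.

**Attack.** Draw $g$ uniformly, and let $U_1,\dots,U_n$ be the sampled sets. With probability $1-(1-2^{-n})^m\ge1-e^{-2}$, some index lies in none of them. Let $i$ be the least such index. The attacker moves each $x(U_s,g)$ to the midpoint between it and $x(U_s,g\oplus e_i)$.

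Condition on the sampled sets and on all bits of $g$ except $g_i$. The poisoned sample is then fixed, and $g_i$ is uniform. For every $\theta$ and every $U\ni i$,

$$h_\epsilon(\theta,x(U,g))+h_\epsilon(\theta,x(U,g\oplus e_i))\ge2\gamma.$$

A fresh set $U$ contains $i$ with probability $1/2$. The poisoned risk, averaged over $g$, is therefore at least $(1-e^{-2})\gamma/2\ge1/(9\sqrt{k+1})$. ∎

### A.3 Proof of Theorem 3

Let $N=n+1$. A *configuration* is a sequence $c=((x_j,y_j))_{j\le N}$ for which some $f\in\mathcal F$, called a *witness*, has $h_R(f,(x_j,y_j))=0$ for all $j$. Configurations $c$ and $\tilde c$ are *$i$-rivals* if both of the following hold:

- $y_i\ne\tilde y_i$ and $\rho(x_i,\tilde x_i)\le2\epsilon$;
- $y_j=\tilde y_j$ and $\rho(x_j,\tilde x_j)\le2\epsilon'$ for all $j\ne i$.

An *orientation of load $D$* is a function $\phi(c,i)\in[0,1]$ such that

$$\phi(c,i)+\phi(\tilde c,i)\ge1\ \text{ for all $i$-rivals } c,\tilde c,\qquad\sum_{i=1}^N\phi(c,i)\le D\ \text{ for all }c.$$

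**Lemma 9.** *An orientation of load $D$ yields a learner from $N-1$ examples with $\mathcal E^{\rm tar}\le2D/N$ whenever $\mathrm{OPT}_R=0$.*

*Proof.* The constraints are convex and invariant under permutations of $[N]$. By averaging, we may assume that $\phi$ is unchanged when the same permutation is applied to $c$ and to $i$.

Say that $c$ *explains* a poisoned sample $S'$ and a test input $\tilde x$ if $\rho(x_N,\tilde x)\le\epsilon$ and $S'\in\mathcal B_{\epsilon'}(S_c)$, where $S_c$ consists of the first $N-1$ examples of $c$. Two explanations with different last labels are $N$-rivals. Hence all explanations with $\phi(c,N)<1/2$ have the same last label. The learner predicts that label, or $0$ if there is no such explanation.

If $\mathrm{OPT}_R=0$, the clean sample followed by the test example is almost surely a configuration $c$. It explains every pair $(S',\tilde x)$ that the attacker can produce, so an error requires $\phi(c,N)\ge1/2$. By exchangeability, this has probability at most $2\,\mathbb E\phi(c,N)\le2D/N$. ∎

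To prove the theorem, put $D=\lfloor k\,\Pi_{\mathcal F}(N)^{1/k}\rfloor\ge k$. Let $W_0$ be the set of all configurations. Let $W_{t+1}$ consist of those $c\in W_t$ that have an $i$-rival in $W_t$ for more than $D$ indices $i$. We claim that $W_k$ is empty.

Suppose that $c_0=((x_j,y_j))_j\in W_k$. Choosing rivals successively, we obtain at least $(D+1)D\cdots(D-k+2)$ sequences of distinct indices $i_1,\dots,i_k$ that admit a chain $c_0,\dots,c_k$, where $c_s\in W_{k-s}$ is an $i_s$-rival of $c_{s-1}$.

Along such a chain, each input moves by at most $2\epsilon+2k\epsilon'\le R$. A witness of $c_k$ therefore labels $x_j$ by $1-y_j$ for $j\in\{i_1,\dots,i_k\}$, and by $y_j$ otherwise. Each index set arises from at most $k!$ sequences, so

$$\Pi_{\mathcal F}(N)\ge\binom{D+1}k\ge\left(\frac{D+1}k\right)^k>\Pi_{\mathcal F}(N).$$

This contradiction proves the claim.

Define the depth of $c$ as the largest $t$ with $c\in W_t$. Set $\phi(c,i)=1$ if $c$ has an $i$-rival of equal or greater depth, and $\phi(c,i)=0$ otherwise. Of any two rivals, one has depth at most that of the other, so the first constraint holds. A configuration of depth $t$ is not in $W_{t+1}$, so the load is at most $D$. Lemma 9 completes the proof. ∎

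### A.4 Proof of Theorem 4

The next lemma is a form of the Markov type inequality of Ball (1992).

**Lemma 10.** *Let $c_0,\dots,c_k$ be a stationary reversible Markov chain on a finite set. Let $\xi(c,\tilde c)=-\xi(\tilde c,c)$ take values in a Hilbert space, and put $\xi_s=\xi(c_{s-1},c_s)$. Then*

$$\mathbb E\Big\|\sum_{s=1}^k\xi_s\Big\|^2\le k\,\mathbb E\|\xi_1\|^2.$$

*Proof.* Let $P$ be the transition operator, $\mu$ the stationary law, and $b(c)=\mathbb E[\xi_1\mid c_0=c]$. Reversibility gives $\mathbb E[\xi_s\mid c_s]=-b(c_s)$. By the Markov property, for $s<k$,

$$\sum_{t=s+1}^k\mathbb E\langle\xi_s,\xi_t\rangle=-\big\langle b,(I+P+\dots+P^{k-s-1})b\big\rangle_{L^2(\mu)}.$$

The operator $P$ is self-adjoint with spectrum in $[-1,1]$, and $1+x+\dots+x^r\ge0$ on that interval. So each of these sums is non-positive. ∎

**Lemma 11.** *Assume $R\ge2\epsilon+4v\epsilon'$, or assume that $\mathcal X$ lies in a Hilbert space and $R\ge2\epsilon+600\sqrt v\,\epsilon'$. Then some learner from $3840v-1$ examples has $\mathcal E^{\rm tar}\le1/4$ whenever $\mathrm{OPT}_R=0$.*

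*Proof.* Let $N=3840v$. In the first case, Theorem 3 with $k=2v$ gives the bound $4\sqrt{e/3840}<1/4$.

In the second case, by Lemma 9 it is enough to find an orientation of load $N/8$. By compactness of a product of copies of $[0,1]$, it is enough to do so on each finite set of configurations. Suppose that this fails on some finite set.

The constraints $\phi\le1$ are redundant when the load is minimized. Linear programming duality then gives a probability vector $\mu$ on this set and weights $\nu\ge0$ on unordered rival pairs such that

$$\sum_{\tilde c\ \text{an $i$-rival of }c}\nu\{c,\tilde c\}\le\mu(c)\ \text{ for all }c,i,\qquad\sum_{\{c,\tilde c\}}\nu\{c,\tilde c\}>N/8.$$

Define a chain on the support of $\mu$. At $c$, choose $i\in[N]$ uniformly. Move to each $i$-rival $\tilde c$ with probability $\nu\{c,\tilde c\}/\mu(c)$, and otherwise stay. This chain is reversible with respect to $\mu$, and a stationary step is a move with probability greater than $1/4$.

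Run the chain for $k=80v=N/48$ steps from $c_0=((x_j,y_j))_j\sim\mu$. The chosen indices $i_1,\dots,i_k$ are i.i.d. and independent of $c_0$. Let $Z$ count the steps whose index is also chosen at another step. Then $\mathbb EZ\le k^2/N=k/48$.

For each $j$, apply Lemma 10 to the displacement of the $j$-th input, set to zero at steps that flip the $j$-th label. Each term has norm at most $2\epsilon'$. Let $Y$ count the indices $j$ for which the sum of these terms has norm greater than $R-2\epsilon$. Markov's inequality gives

$$\mathbb EY\le\frac{4Nk\epsilon'^2}{(R-2\epsilon)^2}\le\frac k{20}.$$

For $f\in\mathcal F$, define

$$M_f=\{j:f(x_j)\ne y_j\},\qquad G_f=\#\{s:i_s\in M_f\}-\frac{2k}N|M_f|.$$

Given $c_0$, there are at most $\Pi_{\mathcal F}(N)$ different sets $M_f$. Each has $\mathbb E[e^{G_f}\mid c_0]\le1$, because $(1+(e-1)|M_f|/N)^k\le e^{2k|M_f|/N}$. By Jensen's inequality,

$$\mathbb E\max_fG_f\le\ln\Pi_{\mathcal F}(N)\le v\ln(3840e)<10v.\tag{4}$$

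Now let $f$ be a witness of $c_k$. If $j$ is chosen at most once and is not counted by $Y$, then the $j$-th input of $c_k$ is within $R$ of $x_j$. Such a $j$ belongs to $M_f$ exactly when its label was flipped. It follows that $|M_f|\le k+Y$, and that $\#\{s:i_s\in M_f\}$ is at least the number of moves minus $Z+Y$. Hence

$$\mathbb E\max_fG_f\ge\frac k4-\frac k{48}-\frac k{20}-\frac1{24}\left(k+\frac k{20}\right)>\frac k8=10v.$$

This contradicts (4). ∎

The rest of the proof adapts the boosting and compression scheme of Montasser, Hanneke, and Srebro (2019).

**The learner.** Under either hypothesis of Theorem 4, Lemma 11 applies with $(\epsilon,\epsilon',R)$ replaced by $(\epsilon+\epsilon',2\epsilon',R-\epsilon')$. Let $\mathcal W$ be the resulting learner, with sample size $n_0=3840v-1$. Define

$$\mathrm{fail}_{a,b}(T,z)=\sup_{T'\in\mathcal B_b(T)}h_a(\mathcal W(T'),z)\in\{0,1\}.$$

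Given $S'=(z'_i)_i$, choose a largest set $I\subseteq[n]$ for which some $f\in\mathcal F$ has $h_{R-\epsilon'}(f,z_i')=0$ for all $i\in I$.

Lemma 11 applies to every distribution on $\{z'_i:i\in I\}$. By the minimax theorem, there is therefore a distribution over tuples $J\in I^{n_0}$ such that

$$\mathbb E_J\,\mathrm{fail}_{\epsilon+\epsilon',2\epsilon'}(S'_J,z_i')\le1/4\quad\text{for every }i\in I.$$

Let $r=\lceil8\ln(2n)\rceil$. By Hoeffding's inequality and a union bound, there exist tuples $J_1,\dots,J_r$ with

$$\sum_{a=1}^r\mathrm{fail}_{\epsilon+\epsilon',2\epsilon'}(S'_{J_a},z_i')<r/2\quad\text{for every }i\in I.\tag{5}$$

The learner selects such tuples, arbitrarily from $[n]^{n_0}$ if $I$ is empty. It outputs the majority vote of the classifiers $\mathcal W(S'_{J_a})$.

**Generalization.** For any sequence of index tuples $\mathbf J=(J_1,\dots,J_r)$, put

$$\psi_{\mathbf J}(z)=\mathbf 1\Big\{\sum_{a=1}^r\mathrm{fail}_{\epsilon,\epsilon'}(S_{J_a},z)\ge r/2\Big\}.$$

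This function depends on at most $s=rn_0$ clean examples. For the sequence that the learner selects, two facts hold.

- We have $h_\epsilon(\mathcal A(S'),z)\le\psi_{\mathbf J}(z)$ for all $z$, because $S'_{J_a}\in\mathcal B_{\epsilon'}(S_{J_a})$.
- We have $\psi_{\mathbf J}(z_i)=0$ for $i\in I$. This follows from (5), since $\mathcal B_{\epsilon'}(S_{J_a})\subseteq\mathcal B_{2\epsilon'}(S'_{J_a})$ and $\mathcal B_\epsilon(z_i)\subseteq\mathcal B_{\epsilon+\epsilon'}(z_i')$.

Let $p_{\mathbf J}=\mathbb E_z\psi_{\mathbf J}(z)$ and $t=s\ln n+\ln(2/\delta)$. Apply Chernoff's bound to the examples outside $\mathbf J$, and take a union bound over the $n^s$ sequences. With probability at least $1-\delta/2$, every $\mathbf J$ satisfies

$$p_{\mathbf J}\le\frac1n\sum_{i=1}^n\psi_{\mathbf J}(z_i)+\frac sn+\sqrt{\frac{2p_{\mathbf J}t}n}.\tag{6}$$

Fix $f^*\in\mathcal F$ with $\mathcal R_R(f^*)\le\mathrm{OPT}_R+1/n$. By (1) and the maximality of $I$, for every $S'$,

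$$1-\frac{|I|}n\le\frac1n\sum_ih_R(f^*,z_i).$$

By Bernstein's inequality, the right side is at most $\mathrm{OPT}_R+C(\sqrt{\kappa\,\mathrm{OPT}_R}+\kappa)$ with probability at least $1-\delta/2$. This bounds the empirical term in (6) for the selected $\mathbf J$. Both events depend only on $S$, and $(s+t)/n\le C\kappa$. Solving (6) for $p_{\mathbf J}$ proves the theorem. ∎

### A.5 Proof of Proposition 5

Let $m=100n$ and $x(j,y)=(e_j,2\epsilon'y)\in[0,1]^{2m}$ for $j\in[m]$ and $y\in\{0,1\}^m$. Let $\mathcal D_y$ be the law of $(x(j,y),y_j)$ for a uniformly random $j$.

To each input $x$, assign one point $x(j,u)$ within distance $R$, if there is one. Set $f_y(x)=y_j$ if $|y\oplus u|\le k$, and $f_y(x)=u_j$ otherwise. Inputs with no assigned point get label $0$. Two points $x(j,y)$ and $x(j',u)$ at distance at most $2R$ have $j=j'$ and $|y\oplus u|\le k$. Hence $\mathcal R_R(f_y)=0$ under $\mathcal D_y$.

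Suppose that $t$ inputs are shattered, with assigned points $x(j_a,u^a)$. Say that $y$ *deviates* at input $a$ if $f_y$ differs there from $u^a_{j_a}$. Some $y^0$ deviates at all $t$ inputs. The union $J$ of the supports of the strings $u^a\oplus y^0$ therefore has size at most $tk$ and contains every $j_a$.

If $y$ deviates at some input, then $|y\oplus y^0|\le2k$. Its labeling is determined by this weight and by the restriction of $y\oplus y^0$ to $J$. Thus $2^t\le1+(2k+1)(tk+1)^{2k}$, which gives $t=O(k\log(2k))$.

Draw $y$ uniformly. With probability at least $0.99$, the test index $j$ is absent from the sample. The attacker then sets coordinate $m+j$ to $\epsilon'$ in every training input and in the test input. Everything the learner sees is independent of $y_j$, so it errs with probability $1/2$. ∎

### A.6 Proof of Theorem 6

Put $m=100n$, $\eta=\min\{\epsilon,\epsilon'\}$ and $\Lambda=\lceil(1+2R/\eta)^2\rceil$.

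**The graph.** Start with a bipartite graph whose vertices we call *worlds* and *hubs*. The worlds are the strings $y\in\{0,1\}^m$. The hubs are the pairs $(T,\beta)$ with $T\subseteq[m]$, $1\le|T|\le n$ and $\beta\in\{0,1\}^T$. We call $T$ the *type* of the hub. A world $y$ is adjacent to the hubs $(T,y_T)$.

For a graph $H$, its *lift* has vertices $(u,\omega)$ with $u\in V(H)$ and $\omega\in\{0,1\}^{E(H)}$. Each edge $e=uu'$ gives edges between $(u,\omega)$ and $(u',\omega\oplus\mathbf 1_e)$. This is the mod-2 cover that Arzhantseva, Guentner, and Špakula (2012) used to embed graphs of large girth in Hilbert space.

A cycle in the lift projects to a non-backtracking closed walk that uses every edge an even number of times. The edges of this walk contain a cycle of $H$, so lifting at least doubles the girth. Lift the initial graph repeatedly to obtain a graph $H$ of girth greater than $10\Lambda$, and let $G$ be the lift of $H$.

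Lifting preserves neighborhoods. Thus each world $g$ of $G$ carries a string $y(g)$ and has exactly one adjacent hub of each type. A hub lying over $(T,\beta)$ has exactly one adjacent world for each string extending $\beta$.

For $j\in[m]$, obtain $G_j$ from $G$ by splitting every hub whose type omits $j$. The neighbors of such a hub fall into pairs whose strings differ by $e_j$. Replace the hub by one *junction* for each pair, adjacent to just these two worlds. Edges at junctions have length $\epsilon$, and edges at the remaining hubs have length $\epsilon'$. Define $H_j$ in the same way, and note that $G_j$ is the lift of $H_j$.

The graphs $G_j$ and $G$ have the same edges. Splitting does not decrease the girth, and a path in $G_j$ with at most $\Lambda$ edges maps to the unique shortest path between its endpoints in $G$.

A *site* is a vertex of the disjoint union of the graphs $G_j$. It has an *index* $j$ and a *position* in $G$. We write $(j,g)$ for the copy of the world $g$ in $G_j$. A two-edge step between worlds in $G_j$ is a *flip* if it passes through a junction, and a *drift* if it passes through a hub. A flip changes $y_j$, and a drift does not.

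**The classifiers.** Let $g$ be a world and $s$ a site of index $j$. If the position of $s$ is more than $\Lambda$ edges from $g$ in $G$, set $f_g(s)=0$.

Otherwise, take the shortest path in $G$ from that position to $g$, and walk along its edges in $G_j$, starting at $s$. Stop when the path ends, when its next edge is not incident to the current vertex, or when $k$ drifts have been completed. Let $f_g(s)$ be the bit $y_j$ of the last world visited, or $0$ if no world was visited.

The definition gives the following property.

> **(P)** Suppose that a path in $G_j$ from $s$ to $(j,g)$ has at most $\Lambda$ edges, and that it has either no flip or fewer than $k$ drifts. Then $f_g(s)=y_j(g)$.

We next bound the capacity of these classifiers. Write $\binom t{\le r}=\sum_{i\le r}\binom ti$ and

$$M(t)=\min\left\{\binom t{\le2k},\ 2^{k^2}\binom t{\le k}\right\}.$$

**Lemma 12.** *Let $Q$ be a set of at most $t$ sites, and let $b$ be a vertex of $G$. Consider the worlds $g$ such that, for every $s\in Q$, the shortest path from the position of $s$ to $g$ has at most $\Lambda$ edges and contains $b$. These worlds induce at most $(2t+1)M(t)$ labelings of $Q$.*

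*Proof.* We may assume that $Q$ is nonempty. Let $g^+$ be the first world on the path from $b$ to $g$. Define the *state* of $s$ as the pair $(f_{g^+}(s),r_s)$. Here $r_s$ is $k$ minus the number of drifts made if the walk from $s$ reaches $g^+$, and $r_s=0$ otherwise.

If $b$ is a world, then $g^+=b$ and the states are fixed. If $b$ is a hub, the state of a site depends on $g^+$ only when its walk arrives at, or starts from, a junction at position $b$. In that case the state is the same for all choices of $g^+$ other than the two neighbors of the junction. There are therefore at most $2t+1$ state vectors. Fix one of them.

From $g^+$ onward, all walks follow the same sequence of steps between worlds. Give a step *color* $j$ if it changes the string by exactly $e_j$. Other steps have no color. For a walk of index $j$, a step of color $j$ is a flip. Every other step is either a drift for all walks of index $j$, or blocks all of them.

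A *run* is a maximal block of consecutive steps of one color. Consider a run of color $j$ that is preceded by exactly $a$ steps not of color $j$. It changes either no label, or exactly the labels in

$$\{s\in Q:\ s\text{ has index }j,\ r_s>a\}.\tag{7}$$

A nonempty set of this form is determined by a member with the least $r_s$. So there are at most $t$ such sets, and at most $k$ for each index.

Call a run *live* if $a<k$. Only live runs can change a label. If the last live run has color $j$, then at most $k-1$ steps not of color $j$ precede it. Hence at most $k-1$ runs of other colors and at most $k-1$ runs of color $j$ precede it. So there are fewer than $2k$ live runs, and they have at most $k$ colors.

The labeling $f_g$ differs from $f_{g^+}$ by a symmetric difference of sets (7). Counting by runs gives at most $\binom t{\le2k}$ possibilities. Counting by colors gives at most $2^{k^2}\binom t{\le k}$. ∎

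**Lemma 13.** *On the sites, the class $\{f_g\}$ has VC dimension at most $Ck$ and growth function at most $Kt^{k+4}$, where $K$ depends only on $k$ and $\Lambda$.*

*Proof.* In this proof, distances count edges of $G$ and refer to the positions of sites. Fix $t$ sites, and let $Q(g)$ be the set of those within $\Lambda$ of $g$. The other sites get label $0$.

There are at most $t^2$ nonempty sets $Q(g)$. To see this, take a farthest pair in $Q(g)$, with midpoint $o$ and distance $2r$. The ball of radius $\Lambda$ about $g$ is a tree. Hence all of $Q(g)$ is within $r$ of $o$, and $o$ lies on the path from $g$ to one member of the pair. The latter gives $\operatorname{dist}(g,o)+r\le\Lambda$. So $Q(g)$ consists exactly of those of the $t$ sites that are within $r$ of $o$, and it is determined by the pair.

Fix a nonempty set $Q$ of this form. Its sites, the worlds with $Q(g)=Q$, and the shortest paths between these sites and worlds lie in a ball of radius $2\Lambda$ about one site of $Q$. This ball is a tree. We count labelings in two ways.

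First, the subtree spanned by $Q$ has at most $2\Lambda t+1$ vertices. Its vertex closest to $g$ lies on every path from $Q$ to $g$. By Lemma 12, the total number of labelings of the $t$ sites is at most

$$1+t^2(2\Lambda t+1)(2t+1)\,2^{k^2}\binom t{\le k}\le Kt^{k+4}.$$

Second, choose a vertex $b$ of the tree such that each component left after deleting $b$ contains at most half of the sites of $Q$. Given $g$, let $Q'$ be the set of sites of $Q$ outside the component of $g$, with $Q'=Q$ if $g=b$. There are at most $t+1$ possibilities for $Q'$, and $|Q\setminus Q'|\le t/2$. Apply Lemma 12 to $Q'$, and allow all labelings of $Q\setminus Q'$. If the $t$ sites are shattered, then

$$2^t\le1+t^2(t+1)(2t+1)\,2^{t/2}\binom t{\le2k}.$$

For $t\ge2k$, the last factor is at most $(et/(2k))^{2k}$. This forces $t\le Ck$. ∎

It remains to place the sites in a cube. For each norm, we do this so that adjacent sites are at distance at most the length of their edge. For an input $x$, let $W(x)$ be the set of sites $(j,g)$, with $g$ a world, that are within $R$ of $x$. Whenever $W(x)$ is nonempty, we find a site $\tau(x)$ such that

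$$f_g(\tau(x))=y_j(g)\quad\text{for all }(j,g)\in W(x).\tag{8}$$

**The embedding for $p=\infty$.** Apply Lemma 8 to the disjoint union of the graphs $G_j$. Since $2R<1$, the members of $W(x)$ lie in a single $G_j$ and are pairwise joined by paths of length at most $2R$. These paths have at most $\Lambda$ edges each, so by the girth bound their union is a tree.

Regard edges as segments. The midpoint of a longest one of these paths is within $R$ of every member of $W(x)$. Let $\tau(x)$ be this midpoint if it is a vertex. Otherwise, let $\tau(x)$ be the endpoint of its edge that is not a world.

For $(j,g)\in W(x)$, the path from $\tau(x)$ to $(j,g)$ visits the same worlds as the path from the midpoint. It has at most $R/\eta+1\le\Lambda$ edges, and its flips and drifts have total length at most $R<2\epsilon+2k\epsilon'$. So it has either no flip or fewer than $k$ drifts. Property (P) gives (8).

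**The embedding for $p=2$.** A site of $G_j$ is a pair $(u,\omega)$ with $u\in V(H_j)$. Give it one coordinate for each edge $e$ of $H_j$, equal to $\omega_e$ times the length of $e$. Append a standard basis vector that identifies its connected component in the disjoint union of the graphs $G_j$. Sites in different components are then more than $2R$ apart.

Let $\tau(x)=(u,\omega)$ be any member of $W(x)$, and let $(u',\omega')$ be any other. They lie in one component, so $\omega\oplus\omega'$ is the set of edges used an odd number of times by some walk from $u$ to $u'$ in $H_j$.

The squared lengths of these edges sum to at most $4R^2$. There are therefore at most $\Lambda$ of them, and they contain no cycle. Their vertices of odd degree are $\{u\}\mathbin{\triangle}\{u'\}$, so they form a path from $u$ to $u'$. This path lifts to a path between the two sites, with at most $2R^2/\epsilon'^2<k$ drifts. Property (P) again gives (8).

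**The class and the distributions.** For each world $g$, let $\bar f_g(x)=f_g(\tau(x))$, with $\bar f_g(x)=0$ if $W(x)$ is empty. The map $\tau$ does not depend on $g$, so the class $\mathcal F=\{\bar f_g\}$ satisfies the bounds of Lemma 13. This proves assertions 1 and 2.

Let $\mathcal D_g$ be the law of the site $(j,g)$ with label $y_j(g)$, for a uniformly random $j\in[m]$. By (8), $\mathcal R_R(\bar f_g)=0$ under $\mathcal D_g$.

**The attack.** Draw the world $g$ uniformly. Let $T$ be the set of sampled indices, and let $u$ be the hub of type $T$ adjacent to $g$. For $j\in T$, this hub is not split in $G_j$. The attacker moves each training input $(j,g)$ to the copy of $u$ in $G_j$, which is within distance $\epsilon'$.

Condition on the sampled indices and on $u$. This fixes the poisoned inputs and their labels, while $g$ is uniform among the neighbors of $u$.

For $j\notin T$, the junctions of $G_j$ divide these neighbors into pairs $\{g,g'\}$ with $y_j(g)\ne y_j(g')$. The junction of a pair is within $\epsilon$ of both $(j,g)$ and $(j,g')$. Whatever label a classifier gives to the junction, it has robust loss $1$ on at least one of these two examples. The poisoned risk of any learner, averaged over $g$, is therefore at least

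$$\frac12\left(1-\frac nm\right)>0.49.$$

This proves assertion 3. ∎
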